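# Wait-free forward auction algorithms for shortest paths from many origins

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the asynchronous computation of shortest paths from many origins to one destination by forward methods that share node prices. Polymenakos and Bertsekas proved that their auction algorithm for this problem terminates if all cycles have positive length and no path stops iterating. We give a randomized algorithm of auction type that allows zero length cycles, uses no locks, tolerates the failure of all processors but one, and has an explicit work bound. We assume a feasible problem, initial prices satisfying complementary slackness, atomic read/write registers, and shared random bits. Let $M$ be the size of the union of the origins' search regions, $L$ the size of the largest region, and $H$ the number of arcs needed by shortest paths within a region. For integer lengths, $P$ processors under the worst schedule take $M+P(H+L^{1/2+o(1)})$ expected steps in total, up to factors polylogarithmic in the graph size, the lengths and $P$. For real lengths the bound is $M+PL$. Among forward algorithms, the term $M$ is necessary on every instance without ties, and the term $PH$ is necessary in the worst case.

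*Keywords:* Shortest path problem; Auction algorithm; Asynchronous computation; Wait-free algorithm; Output-sensitive complexity

## 1. Introduction

This paper is concerned with finding a shortest path from each of $r$ origins to a common destination in a directed graph. We consider *forward* algorithms, which discover the graph by following arcs out of the origins and may need to see only a small part of it. The auction algorithm [3] is of this kind. It raises node prices as it searches, so that the effort spent on one origin benefits the others.

Polymenakos and Bertsekas [22] proved that a totally asynchronous version of the auction algorithm terminates with shortest paths. Their theorem requires positive cycle lengths, exclusive ownership of the nodes on each path, and continued iteration of every path. It gives no bound on the work, and even the serial algorithm is not polynomial. Strongly polynomial variants are known for one origin and one processor [5], and asynchronous versions of newer auction methods are proposed for further research in [4]. Recent analyses of asynchronous shortest path iterations [11,21] concern methods of Bellman–Ford type that run on the whole graph.

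The best parallel algorithms also take the whole graph as input. For polynomially bounded integer lengths they have nearly linear work and depth about the square root of the number of nodes [7,23], with improvements on denser graphs [2,15]. Tradeoffs for real lengths are given in [13]. Parallel methods for point-to-point queries are developed in [9]. Work proportional to the explored region, together with time proportional to its height, is known for best-first search in trees [16], where a label is never corrected.

We obtain a guarantee of this type for general graphs and many origins. The *search region* of an origin consists of the nodes that are no farther from it than the destination is, with lengths reduced by the initial prices. Counting nodes and their outgoing arcs, let $M$ be the size of the union of the regions and $L$ the size of the largest one. Let $H$ be the number of arcs needed to reach the nodes of a region by shortest paths from its origin. Separate runs of Dijkstra's algorithm have depth about $L$ and work up to $rL$.

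Our main result, Proposition 5.1, applies to feasible problems whose initial prices satisfy complementary slackness. It gives an algorithm for $P$ asynchronous processors with atomic read/write registers and shared random bits. The algorithm is always correct, and it is *wait-free*: a processor that keeps running finishes, whatever the others do. The expected total number of steps under the worst schedule is

$$\tilde O\big(M+P\,(H+L^{1/2+o(1)})\big)\ \text{ for integer lengths},\qquad \tilde O(M+PL)\ \text{ for real lengths},$$

where $\tilde O$ hides polylogarithmic factors. To our knowledge, no earlier forward algorithm, synchronous or not, combines work nearly linear in $M$ with depth $H+L^{1/2+o(1)}$, even for one origin. The gain over whole-graph methods arises when the regions are small compared with the graph.

Our algorithm keeps the shared prices and the complementary slackness condition of [22], but it replaces extensions and contractions by *bids* that raise many prices at once. Several ingredients come from earlier work. The price rise is that of Adaptive A\* [19]. The random order of the origins is analyzed as in Cohen's least-element lists [8], with the doubling phases of Blelloch et al. [6]. Rounding lengths to shorten a parallel search is a technique of Klein and Subramanian [18], and searching under a budget with a guessed threshold appears in [14]. Asynchronous simulation by repeated task allocation goes back to [17,20]. The main new step is a way to find an unknown search region exactly, in parallel, with work nearly linear in its size.

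In Section 2 we define bids, and in Section 3 we combine the bids of many origins. Section 4 shows how to compute one bid in parallel. Section 5 gives the asynchronous implementation and the main result. Section 6 contains lower bounds.

## 2. Prices and bids

We are given a directed graph with arc lengths $a_{ij}$, a destination $d$, and distinct origins $s_1,\dots,s_r$ different from $d$. Parallel arcs are allowed, although we write $(i,j)$ for an arc. Arcs leaving $d$ are ignored. An upper bound $n$ on the number of nodes plus arcs is known.

A *query* at a node returns its outdegree, or a specified outgoing arc with its end node and length. A forward algorithm makes queries only at origins and at nodes returned by earlier queries. As in [22], we assume the following.

**Assumption 1.** *Initial prices are available that satisfy the complementary slackness (CS) inequality $p_i(0)\le a_{ij}+p_j(0)$ on every arc.*

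**Assumption 2.** *Every origin has a path to $d$.*

Replacing $a_{ij}$ by $a_{ij}+p_j(0)-p_i(0)$ preserves shortest paths. We therefore take $a_{ij}\ge0$ and $p(0)=0$. In the *real case*, lengths are added, subtracted and compared at unit cost. In the *integer case*, they are integers in $[0,C]$ for a known $C\ge2$. The notation $\tilde O$ hides a fixed power of $\log(nCP)$, with $C$ omitted in the real case.

Let $\delta(i,j)$ be the distance from $i$ to $j$, and let $D_i=\delta(i,d)$. For a set $X$ of nodes, put $\operatorname{vol}(X)=\sum_{i\in X}(1+\operatorname{outdeg}(i))$. We define

$$B_k=\{i\ne d\mid \delta(s_k,i)\le D_{s_k}\},\qquad M=\operatorname{vol}\Big(\bigcup_kB_k\Big),\qquad L=\max_k\operatorname{vol}(B_k).$$

Let $H$ be the least integer such that, for all $k$ and $i\in B_k$, some shortest path from $s_k$ to $i$ has at most $H$ arcs. The algorithm does not know $M$, $L$ or $H$. Note that $r\le M$.

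It is convenient to make all lengths positive. We replace $a_{ij}$ by $na_{ij}+1$ in the integer case, and by the lexicographically ordered pair $(a_{ij},1)$ in the real case. The new shortest paths are the old ones with fewest arcs. The old distances are easily recovered, and $M,L,H$ do not increase. From here to the end of Section 4, lengths are positive.

For an origin $s$ and a set $S$ of origins, define

$$b_s(i)=D_s-\delta(s,i),\qquad p^S_i=\max\big(\{0\}\cup\{b_s(i)\mid s\in S\}\big),\qquad Z^S=\{i\mid p_i^S=D_i\}.$$

Here $b_s(i)=-\infty$ if $s$ cannot reach $i$. The nodes of $Z^S$ are called *settled*.

**Lemma 2.1.** *The vector $p^S$ satisfies CS, and $p^S_i\le D_i$ for all $i$. We have $Z^\emptyset=\{d\}$ and $S\subset Z^S$. If $i$ is settled and $(i,j)$ begins a shortest path to $d$, then $j$ is settled.*

**Proof.** The triangle inequality gives $b_s(i)\le a_{ij}+b_s(j)$ and $b_s(i)\le D_i$. Both inequalities hold for the zero vector and are preserved by taking maxima. Positivity of the lengths gives $Z^\emptyset=\{d\}$, and $b_s(s)=D_s$ gives $S\subset Z^S$. For the last assertion,
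$$D_i=p_i^S\le a_{ij}+p_j^S\le a_{ij}+D_j=D_i,$$
so equality holds throughout. □

The *state* for $S$ consists of $p^S$, a mark on each settled node, and a *successor arc* at each settled node other than $d$. A successor arc is the first arc of a shortest path to $d$.

Fix $S$ and an origin $s$, and write $p=p^S$ and $Z=Z^S$. The *bid of $s$ against $S$* consists of:

- the set $W=\{i\mid b_s(i)>p_i\}$ and the values $b_s(i)$ on it;
- the set $Z_s=\{i\in W\mid b_s(i)=D_i\}$, with a successor arc at each of its nodes.

Since $p\ge0$ and $b_s(d)=0$, the set $W$ lies in the search region of $s$. If $s\in Z$, then CS gives $p_i\ge p_s-\delta(s,i)=b_s(i)$, so the bid is empty. Suppose that $s\notin Z$, and put

$$c_{ij}=a_{ij}+p_j-p_i\ge0,\qquad g(i)=\delta(s,i)+p_i-p_s,\qquad \gamma=D_s-p_s.$$

Then $g$ is the distance from $s$ for the lengths $c_{ij}$, and

$$b_s(i)-p_i=\gamma-g(i).\tag{2.1}$$

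Hence $W=\{i\mid g(i)<\gamma\}$ and $s\in W$. Also $g(z)\ge\gamma$ for all $z\in Z$, because $b_s(z)\le D_z=p_z$.

Call an arc $(i,j)$ with $i\in W$ *tight* if either $j\in W$ and $g(i)+c_{ij}=g(j)$, or $j\in Z$ and $g(i)+c_{ij}=\gamma$.

**Lemma 2.2.** *A node $i\in W$ belongs to $Z_s$ if and only if a path of tight arcs leads from $i$ to $Z$. The first arc of such a path is a successor arc. In particular, such a path exists for $i=s$.*

**Proof.** A tight path from $i$ to $z\in Z$ has $c$-length $\gamma-g(i)$. By (2.1), its $a$-length is $b_s(i)-D_z$. Continuing from $z$ along a shortest path gives a walk to $d$ of length $b_s(i)\le D_i$. This walk is therefore shortest, and $i\in Z_s$.

Conversely, let $b_s(i)=D_i$, so that $i$ lies on a shortest path from $s$ to $d$. Follow that path from $i$ to its first settled node $z$. Every node $u$ on the way has $b_s(u)=D_u$. For $u\ne z$ we have $D_u>p_u$, so $u\in W$. For $z$, Eq. (2.1) gives $g(z)=\gamma$. All these arcs lie on a shortest path from $s$, so they are tight. □

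**Lemma 2.3.** *Given the state for $S$, one processor can compute the bid of $s$ in $O((1+\operatorname{vol}(W))\log n)$ steps.*

**Proof.** Run Dijkstra's algorithm from $s$ with the lengths $c_{ij}$. Break ties in favor of settled nodes, and stop when a settled node is selected. While part of $W$ is unscanned, the smallest label is less than $\gamma$, so the selected node is in $W$. Once $W$ is scanned, all remaining labels are at least $\gamma$, and by Lemma 2.2 a settled node has label $\gamma$.

Thus exactly $W$ is scanned, and we obtain $\gamma$ and the values of $g$ on $W$. Eq. (2.1) gives $b_s$, and a backward search on the tight arcs gives $Z_s$ and its successor arcs. □

## 3. A parallel scheme for many origins

The order of the bids matters. Take a path $x_1,\dots,x_m$ of unit arcs, followed by an arc of length $r+1$ to $d$. Join $s_k$ to $x_1$ by a unit arc, and to $d$ by an arc of length $m+k$. If the origins bid in the order $s_1,\dots,s_r$, every bid raises the price of every $x_j$. The work is then of order $rm$, although $M=O(r+m)$.

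We therefore use a uniformly random ordering $\sigma_1,\dots,\sigma_r$ of the origins. Let $J=\lceil\log_2r\rceil$, and define

$$R_0=\{\sigma_1\},\qquad R_j=\{\sigma_t\mid 2^{j-1}<t\le\min(2^j,r)\}\quad(1\le j\le J).$$

Let $S_j=R_0\cup\dots\cup R_{j-1}$, with $S_0=\emptyset$. Starting from the state for $\emptyset$, the scheme performs phases $j=0,\dots,J$.

**Typical phase.**

- **Step 1 (Bidding).** In parallel for all $s\in R_j$, compute the bid of $s$ against $S_j$.
- **Step 2 (Price rise).** Raise the price of each node that received a bid to the highest value bid for it. Mark each node that lies in some $Z_s$, and give it one of the proposed successor arcs.

The bids of a phase do not see one another, so they use out-of-date prices.

For now we measure work and depth on a synchronous parallel machine with concurrent reads and exclusive writes. Its memory has polynomial size and is initially zero, so tables indexed by nodes cost nothing at nodes that are never reached. Sorting, prefix sums and processor allocation cost only logarithmic factors.

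**Proposition 3.1.** *Phase $j$ transforms the state for $S_j$ into the state for $S_{j+1}$. After phase $J$, the successor arcs form a shortest path from every origin to $d$.*

**Proof.** A value $b_s(i)$ omitted from a bid is at most $p_i^{S_j}$, so the new prices are $p^{S_{j+1}}$. A settled node stays settled. An unsettled node becomes settled exactly when $p_i^{S_j}<D_i=b_s(i)$ for some $s\in R_j$, that is, when it lies in some $Z_s$.

At the end all origins are settled. By Lemma 2.1, successor arcs lead to settled nodes. Along each of them $D$ decreases by the length of the arc, which is positive. Hence they lead to $d$ along shortest paths. □

**Lemma 3.1.** *Let $W_t$ be the set $W$ in the bid of $\sigma_t$. Then*
$$E\Big[\sum_t\operatorname{vol}(W_t)\Big]\le(J+1)M.$$

**Proof.** Only nodes of $\bigcup_kB_k$ receive bids. Fix such a node $i$ and a phase $j\ge1$, and put $q=2^{j-1}$. If $\sigma_t\in R_j$ and $i\in W_t$, then $b_{\sigma_t}(i)$ is strictly larger than each of $b_{\sigma_1}(i),\dots,b_{\sigma_q}(i)$. These $q+1$ values are exchangeable, so this has probability at most $1/(q+1)$.

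The phase has at most $q$ bids, so the expected number that contain $i$ is less than one. Phase 0 has one bid. Multiply by $1+\operatorname{outdeg}(i)$ and sum over phases and nodes. □

**Proposition 3.2.** *Suppose that each bid can be computed with work $\tilde O(1+\operatorname{vol}(W))$ and depth $T\ge1$. Then the scheme has expected work $\tilde O(M)$ and depth $\tilde O(T)$. In particular, it has expected work $\tilde O(M)$ and depth $\tilde O(L)$ in the real case.*

**Proof.** Step 2 is carried out by sorting the bid entries by node. The bounds follow from Lemma 3.1, the inequality $r\le M$, and the fact that there are $J+1$ phases. Lemma 2.3 gives $T=\tilde O(L)$.

The ordering is obtained by sorting random keys of $O(\log n)$ bits. It is uniform given that the keys are distinct. Ties are broken arbitrarily, and their probability is too small to affect the expected work. □

## 4. Parallel computation of a bid

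We now turn to the integer case and reduce the depth of a bid from $L$ to $H+L^{1/2+o(1)}$. Three difficulties have to be overcome.

- The set $W$ is unknown, so a parallel algorithm for explicitly given graphs cannot simply be applied to it.
- A search with rounded lengths is fast, but it may miss nodes of $W$ or enter a very large part of the graph just outside $W$.
- We need estimates of both the volume and the height of $W$. Overestimating the volume wastes work, and overestimating the height wastes time.

We alternate rounded searches, run under a budget, with exact computations on the nodes found so far. The exact computations certify a ball around $s$ that lies inside $W$, and we take both estimates from this ball.

### 4.1. Evaluating a set of scanned nodes

We use the following published result.

**Fact 4.1** (Cao and Fineman [7]; Rozhoň et al. [23]). *In a given directed graph with $\nu$ nodes, $\mu$ arcs, and nonnegative integer lengths bounded by a polynomial in $\nu$, the distances from a given node can be computed with high probability, with work $(\mu+\nu)\log^{O(1)}\nu$ and depth $\nu^{1/2+o(1)}$.*

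Gabow's scaling [10] reduces a problem with lengths polynomial in $nC$ to $O(\log(nC))$ problems with lengths at most $\nu$. After making lengths positive as in Section 2, we can check an answer by Bellman's equation. For each problem we run $O(\log(nC))$ independent copies within the stated bounds, and we use Dijkstra's algorithm if no answer passes the check.

The resulting routine is always correct and always polynomial. It has work $\tilde O(\mu+\nu)$ and depth $\tilde O(\nu^{1/2+o(1)})$ except with probability $(nC)^{-\kappa}$, for any chosen constant $\kappa$. We make only polynomially many calls, so the exceptions do not affect expected costs. We omit them from the bounds below.

Fix a bid with $s\notin Z$. Let $\eta(i)<n$ be the least number of arcs on a shortest path from $s$ to $i$. For the positive lengths $\hat c_{ij}=nc_{ij}+1$, the distance from $s$ is

$$f(i)=ng(i)+\eta(i).$$

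Thus $f$ determines both $g$ and $\eta$, and $W=\{i\mid f(i)<n\gamma\}$.

Let $X$ be a set of nodes with $s\in X$ and $X\cap Z=\emptyset$. To *evaluate* $X$, we apply Fact 4.1 to the graph formed by the arcs that start in $X$, and obtain its $\hat c$-distances $f_X$ from $s$. We then set

$$\rho=\min_{i\notin X}f_X(i),\qquad I=\{i\mid f_X(i)<\rho\},\qquad Y=\{i\mid f_X(i)\le\rho\}.$$

The radius $\rho$ is finite, since a path from $s$ to $d$ must leave $X$. We say that the evaluation *succeeds* if $n\lfloor f_X(z)/n\rfloor\le\rho$ for some $z\in Z$.

**Lemma 4.1.**

*(a) We have $\rho=\min_{i\notin X}f(i)$, and $f_X(i)=f(i)$ whenever $f(i)\le\rho$. Hence $I=\{i\mid f(i)<\rho\}$ and $Y=\{i\mid f(i)\le\rho\}$.*

*(b) The evaluation succeeds if and only if $\rho\ge n\gamma$. If it succeeds, it determines $\gamma$, $W$, and the values of $g$ on $W$. If it does not, then $Y\subset W$.*

**Proof.** (a) Let $\rho'=\min_{i\notin X}f(i)$. If $f(i)\le\rho'$, the nodes preceding $i$ on a shortest $\hat c$-path have $f<\rho'$, so they lie in $X$. Thus $f_X(i)=f(i)$. Since $f_X\ge f$ everywhere, it follows that $\rho=\rho'$, and the descriptions of $I$ and $Y$ follow.

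(b) Every $z\in Z$ has $f_X(z)\ge f(z)\ge n\gamma$, so success implies $\rho\ge n\gamma$.

Conversely, if $\rho\ge n\gamma$, then $W\subset X$ by (a). Lemma 2.2 gives a path from $s$ through $W$ to some $z\in Z$, with $c$-length $\gamma$ and fewer than $n$ arcs. Hence $\lfloor f_X(z)/n\rfloor=\gamma$, and the evaluation succeeds. In this case $\gamma=\min_{z\in Z}\lfloor f_X(z)/n\rfloor$, and (a) gives $W$ and $g$.

Finally, $\rho<n\gamma$ implies $Y\subset W$. □

### 4.2. Probes and stages

Suppose that the last evaluation did not succeed. A *probe* tries to increase $\rho$. It has a width $\Delta$, a volume budget $v$ and a height $h$, and it uses buckets numbered $0,\dots,2h-1$. Entries destined for higher buckets are discarded.

**Typical probe.** Let $\epsilon=\Delta/(2h)$.

- **Step 0 (Initialize).** For each arc $(i,j)$ with $i\in I$ and $j\notin I$, put $j$ in bucket $\lceil(f(i)+\hat c_{ij}-\rho)/\epsilon\rceil$.
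- **Step 1 (Scan).** For $\lambda=0,\dots,2h-1$, take the distinct nodes of bucket $\lambda$ that are outside $I\cup Z$ and have not been scanned in this probe. If scanning them would bring the volume scanned in this probe above $v$, go to Step 2. Otherwise scan them in parallel: for each outgoing arc $(i,j)$, put $j$ in bucket $\lambda+\lceil\hat c_{ij}/\epsilon\rceil$.
- **Step 2 (Evaluate).** Let $X$ consist of $I$ and the nodes scanned in this probe. Evaluate $X$, obtaining new $\rho$, $I$ and $Y$.

The bucket numbers in Step 0 are nonnegative, because $f(i)+\hat c_{ij}\ge f(j)\ge\rho$. The new $X$ contains the old $I$, so by Lemma 4.1(a) the radius $\rho$ never decreases.

Let $\beta=O(\log(nC))$ be a known integer with $2^\beta\ge n\gamma$. One is available because $\gamma\le D_s\le n(nC+1)$. The algorithm first evaluates $X=\{s\}$, and then repeats the following stage. It stops as soon as any evaluation succeeds.

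**Typical stage.** Set $v=2\operatorname{vol}(Y)$ and $h=2\max_{i\in Y}\eta(i)$. Keeping these values fixed, perform two probes of each of the widths $2^\beta,2^{\beta-1},\dots,1$, in this order.

The set $Y$ contains a node other than $s$, so $h\ge2$. By Lemma 4.1(b),

$$v\le2\operatorname{vol}(W),\qquad h\le2\min\{H,\operatorname{vol}(W)\}.\tag{4.1}$$

For the analysis of a stage, let $\rho^*$ be the largest integer $x\le n\gamma$ such that the set $\{i\mid f(i)<x\}$ has volume at most $v$ and contains only nodes with $\eta(i)\le h$. The next lemma shows that a probe makes progress whenever its width is not too large.

**Lemma 4.2.** *If $\rho+\Delta\le\rho^*$ at the start of a probe, the probe increases $\rho$ by at least $\Delta/2$.*

**Proof.** Lengths are rounded upward. Hence, by induction, a node put in bucket $\lambda$ satisfies
$$f(i)\le\rho+\lambda\epsilon<\rho+\Delta\le\rho^*.$$
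All nodes considered for scanning thus lie in a set of volume at most $v$, and the budget does not interrupt Step 1.

Let $i\notin I$ satisfy $f(i)<\rho+\Delta/2$. A shortest $\hat c$-path to $i$ has $\eta(i)\le h$ arcs, and $f$ increases along it. It therefore consists of nodes of $I$ followed by nodes $i_1,\dots,i_q=i$ outside $I$, where $q\le h$. These nodes lie in $W$, so none is settled.

We claim that each $i_m$ is scanned from a bucket whose number is at most

$$\frac{f(i_m)-\rho}{\epsilon}+m<h+h=2h.$$

For $m=1$ this follows from Step 0. If it holds for $i_m$, then scanning $i_m$ puts $i_{m+1}$ in a later bucket, and the rounding adds less than one to the bucket number. So $i_{m+1}$ is scanned from that bucket, unless it was scanned earlier. This proves the claim.

The new $X$ thus contains every node with $f<\rho+\Delta/2$, and the result follows from Lemma 4.1(a). □

**Lemma 4.3.** *A stage in which no evaluation succeeds more than doubles $\operatorname{vol}(Y)$ or $\max_{i\in Y}\eta(i)$.*

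**Proof.** We show by induction that $\rho^*-\rho<2\Delta$ before the two probes of width $\Delta$. This is true for $\Delta=2^\beta$. By Lemma 4.2, each of the two probes either starts with $\rho^*-\rho<\Delta$ or reduces this difference by at least $\Delta/2$. After both, the difference is less than $\Delta$, which completes the induction.

At the end of the stage $\rho^*-\rho<1$, so $\rho^*\le\rho$ by integrality. No evaluation has succeeded, so $\rho<n\gamma$ and hence $\rho^*+1\le n\gamma$. By the maximality of $\rho^*$, the set $\{i\mid f(i)\le\rho^*\}$ has volume greater than $v$ or contains a node with $\eta(i)>h$. This set is contained in $Y$. □

**Proposition 4.1.** *In the integer case, a bid can be computed with work $\tilde O(1+\operatorname{vol}(W))$ and depth $\tilde O(H+L^{1/2+o(1)})$. The scheme of Section 3 then has expected work $\tilde O(M)$ and expected depth $\tilde O(H+L^{1/2+o(1)})$.*

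**Proof.** The two quantities in Lemma 4.3 never decrease. Until an evaluation succeeds, they lie between 1 and $\operatorname{vol}(W)$. Hence there are at most $1+2\log_2\operatorname{vol}(W)$ stages, each with $2(\beta+1)$ probes.

Each probe starts with $I\subset W$. It creates at most $\operatorname{vol}(I)+v$ bucket entries. Each bucket is processed by outdegree queries, sorting and prefix sums, with polylogarithmic depth. By (4.1), Steps 0 and 1 have work $\tilde O(\operatorname{vol}(W))$ and depth $\tilde O(H)$.

Every set that is evaluated has volume at most $3\operatorname{vol}(W)\le3L$. By Fact 4.1, an evaluation has work $\tilde O(\operatorname{vol}(W))$ and depth $\tilde O(L^{1/2+o(1)})$.

The successful evaluation gives $W$, $\gamma$ and $g$, and hence $b_s$ by (2.1). By Lemma 2.2, we obtain $Z_s$ from one more use of Fact 4.1, on the reversed tight arcs with unit lengths and with $Z$ merged into one node. Each node of $Z_s$ then selects a tight arc into $Z_s\cup Z$ as its successor arc.

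The last assertion follows from Proposition 3.2. □

## 5. Asynchronous implementation

We now have $P$ processors that communicate through atomic read/write registers, initially zero. A register holds a word of $O(\log(nCP))$ bits or, in the real case, a real number. Addresses are words. The processors also have read-only access to a common sequence of random bits.

A *step* is a register access, a query or an arithmetic operation. A *schedule* is an arbitrary interleaving of the processors' steps, and it may depend on the graph and on all the random bits. A read returns the current content of a register, but the value may be used arbitrarily late. A processor may also halt forever at any point.

We use the following result, with as many tasks as processors.

**Fact 5.1** (Alistarh et al. [1]). *For each $P$ there exists a deterministic algorithm by which $P$ asynchronous processors, using read/write registers, perform $P$ tasks. A task may be performed more than once, and a processor returns only after every task has been performed. Under every schedule the total number of steps is $O(P\log^7(2P))$, where a task counts as one step.*

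The remaining danger is that a delayed processor overwrites a new price with an old one. We avoid it by keeping the versions of each memory cell apart.

**Lemma 5.1.** *Suppose that a synchronous machine with $P$ processors, concurrent reads and exclusive writes stops after $T$ steps on a given input and sequence of random bits. Suppose that $T\le\bar T$, where $\bar T$ is a known power of two. Then $P$ asynchronous processors can simulate it with $O(TP\log^7(2P)\log(2\bar T))$ steps in total, under every schedule.*

**Proof.** Regard the local states of the simulated processors as part of the simulated memory, so that each simulated step accesses $O(1)$ cells. For each cell $x$ we use a register $\mathrm{val}[x,t]$ for every time $t$, and a register $\mathrm{bit}[x,Q]$ for every dyadic interval $Q\subset[1,\bar T]$.

Task $(t,q)$ performs step $t$ of simulated processor $q$, as follows.

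- To write $x$, it stores the value in $\mathrm{val}[x,t]$ and sets $\mathrm{bit}[x,Q]=1$ for all $Q$ containing $t$.
- To read $x$, it splits $[1,t-1]$ into $O(\log(2\bar T))$ dyadic intervals and finds the last one whose bit is set. It descends in this interval, preferring the later half, to the last time $t'$ whose bit is set, and returns $\mathrm{val}[x,t']$. If no bit is set, it returns the initial content of $x$.

A task takes $O(\log(2\bar T))$ steps. For $t=1,2,\dots$, each processor runs a fresh instance of Fact 5.1 on the $P$ tasks of time $t$. After each instance it reads a simulated cell that indicates whether the machine has stopped.

We show by induction on $t$ that every execution of task $(t,q)$ writes the values prescribed by the synchronous machine. When such an execution begins, every task of an earlier time has been completed at least once. The execution reads only versioned registers that belong to earlier times, or to intervals of earlier times. These registers are written only by tasks of those times. By the induction hypothesis and exclusive writing, any later write to one of them repeats the value already there. Hence the reads are correct however long they are delayed, and so are the writes.

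Fact 5.1 bounds the cost of each of the $T$ instances, including the steps of late processors. At most $P$ task executions are left unfinished, and these do not change the bound. □

The output is read from the simulated memory in the same way, with logarithmically many steps per cell.

**Proposition 5.1.** *Let Assumptions 1 and 2 hold. For every $P$ there is a forward algorithm for $P$ asynchronous processors, using atomic read/write registers and shared random bits, with the following properties.*

*(a) For all values of the random bits and every schedule, each processor that keeps taking steps terminates. When any processor terminates, the memory contains the distance and a shortest path from every origin to $d$, the paths being given by successor arcs.*

*(b) In the real case, the maximum over all schedules of the total number of steps has expectation $\tilde O(M+PL)$.*

*(c) In the integer case, this expectation is $\tilde O\big(M+P(H+L^{1/2+o(1)})\big)$.*

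**Proof.** By the standard scheduling of a parallel computation on $P$ processors, the scheme of Section 3 runs on a synchronous machine in time $T$ equal to $\tilde O(\text{work}/P+\text{depth})$. By Propositions 3.2 and 4.1,

$$E[T]=\tilde O(M/P+L)\qquad\text{or}\qquad E[T]=\tilde O(M/P+H+L^{1/2+o(1)}),$$

in the real and integer cases respectively. For all values of the random bits, the output is correct by Proposition 3.1, and $T$ is at most a known polynomial in $nCP$.

Apply Lemma 5.1. The time $T$ does not depend on the schedule, and every schedule has $\tilde O(PT)$ steps. This proves (b) and (c). Since the total number of steps is finite, no processor can run forever. A processor terminates only after the simulated machine has stopped, which proves (a). □

Thus, for integer lengths, the total work remains $\tilde O(M)$ with up to $M/(H+L^{1/2+o(1)})$ processors. In this range, processors that run at equal speeds achieve linear speedup up to polylogarithmic factors.

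## 6. Lower bounds and conclusions

We return to the unperturbed nonnegative lengths. Let

$$U=\{i\mid\delta(s_k,i)<D_{s_k}\text{ for some }k\}.$$

Then $\operatorname{vol}(U)=M$ if there are *no ties*, that is, if no node other than $d$ is at distance exactly $D_{s_k}$ from an origin $s_k$. Let $H_0$ be the maximum, over the nodes of $U$ that have an outgoing arc, of the least number of arcs needed to reach the node from the set of origins.

We consider algorithms in which a processor can make a query only at a node whose name it has received from the input, from a query, or through the memory. The argument below adapts the single-origin argument of Haeupler et al. [12].

**Proposition 6.1.** *Suppose that a forward algorithm has found the distances of all origins when its first processor terminates, with probability at least $2/3$ on every feasible instance (parallel arcs allowed). Then on every feasible instance, under the round-robin schedule, its expected total number of steps is $\Omega(\operatorname{vol}(U)+PH_0)$.*

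**Proof.** Let $(u,j)$ be an arc with $u\in U$, and choose $k$ with $\delta(s_k,u)<D_{s_k}$. Replace the arc by an arc from $u$ to $d$ of length zero. The new instance is feasible, and the distance of $s_k$ is strictly smaller.

With the same random bits, the runs on the two instances agree until this arc is queried. Let $q$ be the probability that it is queried before the first processor terminates. If it is not, the output is correct on at most one of the two instances. Hence $2(2/3-q)\le1-q$, so $q\ge1/3$.

Every node of $U$ is either an origin, which has an outgoing arc, or the end of an arc starting in $U$. So at least $\operatorname{vol}(U)/3$ arcs start in $U$, and the expected number of queries is at least $\operatorname{vol}(U)/9$.

By induction on $x$, a node that is $x$ arcs away from the set of origins cannot be queried before round $x+1$. Apply the bound $q\ge1/3$ to an arc starting at a node that attains $H_0$. With probability at least $1/3$, all $P$ processors run for $H_0$ full rounds. □

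For any $r$ and $H$, let the origins be joined to $d$ by disjoint paths of $H+1$ unit arcs. Then $\operatorname{vol}(U)=M$, $H_0=H$ and $L=2(H+1)$. So the terms $PL$ and $PH$ in Proposition 5.1 are necessary in the worst case, and the term $M$ is necessary on every instance without ties.

We have not shown that the term $L^{1/2+o(1)}$ is necessary. It enters only through Fact 4.1, and a faster algorithm with nearly linear work for explicitly given graphs would reduce it accordingly. We also do not know whether the same bounds can be obtained without randomization. Finally, the results are theoretical: the logarithmic factors are large, and we report no computational experiments.
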